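# ShapeBatch: Gradient Aggregation with the Optimal Number of Rounds for Sparse Convex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many parallel rounds are needed to minimize an average of Lipschitz convex losses when each loss depends on few coordinates and the weights are bounded. For accuracy $\varepsilon$ the answer is $\varepsilon^{-1/2}$, up to factors polynomial in the sparsity and in $\log(1/\varepsilon)$. Smoothing needs $\varepsilon^{-1}$ rounds. The upper bound does not depend on the dimension or on the feature frequencies. It comes from an aggregation rule, ShapeBatch, that replaces the per-coordinate counts of AdaBatch by one small matrix per sample. With $N$ samples it reaches the statistical rate of sequential methods using a nearly linear number of gradient evaluations. For $d$ equally frequent features, this allows batches of size $N^{3/4}d^{1/4}$. The matching lower bound holds at polylogarithmic sparsity for every randomized algorithm, even one that sees each sample's gradient separately.

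## 1 Introduction

A mini-batch method that processes $N$ samples in batches of size $B$ synchronizes $N/B$ times. Large batches are useful as long as the final error stays at the level of a sequential method. Défossez and Bach [1] call this property sample efficiency, and they show that sparsity helps to preserve it. Their AdaBatch rule divides each coordinate of the summed gradient by the number of samples that involve it. For smooth, strongly convex problems, it retains the sequential guarantee up to $B\approx 1/p_{\min}$, where $p_{\min}$ is the frequency of the rarest feature.

AdaBatch uses information that the average discards, namely the individual gradients in the batch. We ask how much this information is worth: over all aggregation rules, what is the largest batch that keeps sample efficiency on sparse data? Classical parallel lower bounds do not answer this question, because their hard functions are dense. The usual sparse chain is no obstacle either, since all its links can be inspected at once.

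Our contributions are the following.

- In Section 2 we introduce ShapeBatch. Each sample reports an ellipsoid on which its loss is nearly affine, and gradients are averaged in the metric that these ellipsoids define.
- In Section 3 we show that it reaches accuracy $\varepsilon$ in $\tilde O(\varepsilon^{-1/2})$ rounds, without smoothness, strong convexity or any growth condition. It is sample efficient for every profile of feature frequencies, including mixtures of dense and rare features.
- In Section 4 we show that no algorithm improves the exponent $1/2$. We also show that, in the smooth and strongly convex setting of [1], no aggregation rule beats the square root of the condition number.

**Notations.** We write $\|\cdot\|$ for the Euclidean norm, $\|x\|_M^2=x^TMx$, $[n]=\{1,\dots,n\}$ and $\operatorname{avg}=\frac1n\sum_{i\in[n]}$. The gradient of $h$ is $h'$. The notation $\tilde O$ hides factors polynomial in the sparsity $s$ and in $\log(1/\varepsilon)$, and nothing that depends on the dimension.

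### 1.1 Problem setup

Let $f$ be a random convex function on $\mathbb R^d$. We assume that it is $1$-Lipschitz and depends only on a known set $\mathcal S(f)$ of at most $s$ coordinates. We want to compute
$$F_*=\min_{w\in[-1,1]^d}F(w),\qquad F(w)=\mathbb E f(w). \tag{1.1}$$
Let $p^{(k)}=\mathbb P\{k\in\mathcal S(f)\}$ and
$$\varepsilon_N=\sum_{k\in[d]}\min\Big\{p^{(k)},\sqrt{p^{(k)}/N}\Big\}.$$
Duchi, Jordan and McMahan [2] identified $\varepsilon_N$ as the minimax rate for $N$ sparse samples. They bound each partial derivative by one, which differs from our normalization by at most a factor $\sqrt s$.

A *query* returns the value and a subgradient of one sample at one point. A *round* is a set of queries chosen from the answers of earlier rounds. Queries in a round may use different points, and a sample may be queried more than once. As usual in parallel oracle complexity, other computation is not counted.

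### 1.2 Related work

**Sparse stochastic gradient methods.** Hogwild! [3] and asynchronous Adagrad [2] obtain speed-ups when samples rarely overlap. AdaBatch [1] also handles frequent features, by implicitly reconditioning with $\operatorname{Diag}(p)$. For nonsmooth losses, mini-batch subgradient descent in this geometry takes $\tilde O(\varepsilon^{-2})$ rounds.

**Smoothing.** Smoothing followed by acceleration [4, 5] takes $\tilde O(\varepsilon^{-1})$ rounds in the same geometry. To our knowledge, this was the best bound for (1.1) that is independent of the dimension and of the number of terms.

**Parallel oracle complexity.** For dense functions on a high-dimensional Euclidean ball, $\varepsilon^{-2}$ rounds are necessary [6, 7]. Bounds of order $d^{1/3}\varepsilon^{-2/3}$ were obtained on the ball [8] and on the cube [9]. Our lower bound uses their scheme of revealing one hidden vector per round [6, 8]. The difficulty is to build a chain much longer than the dimension of each term. The way we do this was inspired by the refereed games of Feige and Kilian [10].

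**Partially separable functions.** Keeping one small matrix per term goes back to Griewank and Toint [11]. For $n$ nonsmooth terms, Dong et al. [12] and Ghadiri et al. [13] need about $ns\log(1/\varepsilon)$ queries, which they make sequentially. Interior-point methods [14] take about $\sqrt{ns}\log(1/\varepsilon)$ iterations.

**Ingredients of our method.** The outer loop is a variable-metric form of the proximal method of multipliers [15]. Barriers have been combined with first-order methods in [16] and, closest to our work, by Xiong and Freund [17], who rescale a primal-dual method with central-path Hessians. Our local objective has the form used in Gaussian variational inference [18]. The inner solver adapts Katyusha [19], with leverage-score sampling as in [20].

## 2 ShapeBatch for finite sums

We first work with a finite sum. Section 3 returns to (1.1).

**Assumption 1.** We have $F(w)=\operatorname{avg}\phi_i(P_iw)$, where each $P_i$ is a known matrix with at most $s$ rows and each $\phi_i$ is convex and $1$-Lipschitz. There is a minimizer $w_*$ of $F$ over $\mathbb R^d$ with $\|P_iw_*\|\le1$ for all $i$.

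Let $d_0$ be the rank of $\sum_iP_i^TP_i$. We restrict $w$ to the range of this matrix.

**The local problem.** For a function $h$ on $\mathbb R^m$ and a symmetric matrix $U$, define
$$\bar h(x,U)=\mathbb E\,h(x+U\xi),$$
where $\xi$ is uniform on the $2m$ signed coordinate vectors. Sample $i$ stores a center $c_i$, a slope $b_i$ and a *shape* $V_i\succ0$. Given $\delta\in(0,1]$ and $L=128s$, set
$$e_i(u)=\min_{x,\;U\succ0}\ \bar\phi_i(x,U)+\delta(\operatorname{tr}U-\log\det U)+\langle b_i,u-x\rangle+\frac L2\|u-x\|_{V_i^{-1}}^2. \tag{2.1}$$
This is a convex problem in $O(s^2)$ variables that involves only one sample. The logarithmic term inflates $U$ until $\phi_i$ departs from an affine function by about $\delta$.

**The aggregation rule.** One *phase* of ShapeBatch minimizes
$$\Psi(w)=\underbrace{\operatorname{avg}e_i(P_iw)}_{\Phi(w)}+\underbrace{\frac\mu2\operatorname{avg}\|P_iw-c_i\|_{V_i^{-1}}^2}_{r(w)},\qquad \mu=\frac\delta{64}. \tag{2.2}$$
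It uses an accelerated mini-batch method that merges the local gradients $y_i=e_i'(P_iw)$ into an estimate of
$$H^{-1}\operatorname{avg}P_i^Ty_i,\qquad H=\operatorname{avg}P_i^TV_i^{-1}P_i. \tag{2.3}$$
At the end of the phase, each sample takes its current $U$ as its new shape and updates its slope and center. Then $\delta$ is halved.

In the first phase $V_i=I$. If the $P_i$ select coordinates, $H$ is then the diagonal matrix of empirical frequencies, and (2.3) is exactly the AdaBatch average.

**Why shapes help.** We give the intuition for $s=1$. Let $(x_i^*,y_i^*)$ be the argument and slope of $\phi_i$ at the optimum. The errors $\rho_i\approx(x_i-x_i^*)(y_i-y_i^*)+\delta$ average to about $\delta$, and the choice of $U_i$ gives
$$|c_i-x_i^*|\lesssim U_i\rho_i/\delta,\qquad |b_i-y_i^*|\lesssim\rho_i/U_i.$$
Both differences are also bounded by a constant, so these first-moment bounds yield second-moment bounds:
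$$\operatorname{avg}|c_i-x_i^*|^2/U_i\lesssim1,\qquad \operatorname{avg}U_i|b_i-y_i^*|^2\lesssim\delta.$$
Hence $L\approx1$ and $\mu\approx\delta$ suffice to halve the error, and the condition number of $\Psi$ is $1/\delta$. Smoothing in a fixed metric needs $L\approx1/\delta$, which gives $1/\delta^2$.

## 3 Convergence results

All proofs are in the supplementary material. A *synchronization* consists of solving local problems in parallel and then solving one linear system with matrix $H$.

**Theorem 1 (Finite sums).** Under Assumption 1, for $\varepsilon\in(0,1/2]$, ShapeBatch returns $\bar w$ with $\mathbb EF(\bar w)-F(w_*)\le\varepsilon$ after
$$O\big(s\,\varepsilon^{-1/2}\log(s/\varepsilon)\big)$$
synchronizations. It solves $O\big((n\log(s/\varepsilon)+s^2d_0/\varepsilon)\log(s/\varepsilon)\big)$ local problems in total. Each takes $O(s^4\log(s/\varepsilon))$ rounds of at most $2s$ queries.

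Only $O(\log(s/\varepsilon))$ different matrices $H$ are used. For linear prediction, such as support vector machines with bounded optimal margins, one can take $P_i$ proportional to the feature vector $X_i^T$. Then $s=1$, however many features are active.

**Theorem 2 (Sample efficiency).** Consider (1.1) with $N$ independent samples, and let $\varepsilon_N\le\varepsilon\le1/2$. ShapeBatch yields $\hat w\in[-1,1]^d$ with
$$\mathbb EF(\hat w)-F_*\le3\varepsilon_N+\varepsilon$$
in $\tilde O(\varepsilon^{-1/2})$ rounds, using $\tilde O(N)$ queries in expectation.

**Batch size.** Splitting every round that has more than $N\sqrt\varepsilon$ queries adds $\tilde O(\varepsilon^{-1/2})$ rounds in expectation. The statistical rate is therefore reached with batches of size $N\sqrt{\varepsilon_N}$.

| Method | Rounds | Sample-efficient batch size |
|---|---|---|
| Subgradient descent, reconditioned by $\operatorname{Diag}(p)$ | $\varepsilon^{-2}$ | $d$ |
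| The same with smoothing and acceleration | $\varepsilon^{-1}$ | $N^{1/2}d^{1/2}$ |
| ShapeBatch (Theorem 2) | $\varepsilon^{-1/2}$ | $N^{3/4}d^{1/4}$ |
| Any algorithm, worst case (Theorem 3) | at least $\varepsilon^{-1/2}$ | at most $N^{3/4}d^{1/4}$ |

*Table 1: Rates up to factors polynomial in $s$ and logarithms. The last column is for $d\le N$ features of comparable frequency, where $\varepsilon_N\approx\sqrt{d/N}$.*

## 4 Lower bounds for all aggregation rules

Fix integers $T,Q\ge1$ and set
$$q=\max\{40,\lceil\log_2(Q(T+2))\rceil\},\qquad s=2q^7+1.$$
Consider any randomized algorithm that uses at most $T$ rounds and $Q$ queries in total. In the instances below, $f$ is uniform on a finite family. The algorithm knows all supports and may query any member. The oracle returns the subgradient of least norm.

**Theorem 3 (Lipschitz losses).** There is an instance of (1.1) with sparsity $s$, dimension $d\le64s^2(T+2)^8$ and $p_{\max}\le s\,p_{\min}$ on which, with probability at least $1/2$, the output satisfies
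$$F(w)-F_*\ge\frac1{s^2(T+2)^2}.$$

For $Q$ polynomial in $T$, the sparsity is polylogarithmic in $T$. So the exponent $1/2$ in Theorems 1 and 2 is optimal. Moreover, $\varepsilon_N\le\sqrt{sd/N}$. With $N=C^2ds^5(T+2)^4$ samples, the error after $T$ rounds is thus still at least $C\varepsilon_N$, which gives the last entry of Table 1.

The next result concerns the setting of [1], with the Hessian bounds read as smoothness and strong convexity.

**Theorem 4 (Smooth, strongly convex losses).** Let $\mu=s^{-5}(T+2)^{-2}$. There is an unconstrained instance in which each $f$ is convex, $2$-smooth and $s$-sparse, and $F$ is $\mu$-strongly convex for $\|\cdot\|_{\operatorname{Diag}(p)}$, such that with probability at least $1/2$,
$$F(w)-F_*\ge\frac\mu2\|w_*\|^2_{\operatorname{Diag}(p)}.$$

Any such $F$ is $2$-smooth for $\|\cdot\|_{\operatorname{Diag}(p)}$. Accelerated gradient descent from $0$ with the full-batch AdaBatch average therefore passes below this level in $O(\mu^{-1/2})$ rounds. By Theorem 4, no aggregation rule improves on this by more than a polylogarithmic factor.

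## 5 Conclusion

For sparse Lipschitz losses with bounded weights, the optimal error after $T$ rounds is of order $1/T^2$, and it can be attained with nearly linear sample and gradient cost until the statistical error takes over.

The results have limits. Our bounds match only up to factors polynomial in $s$, and the lower bounds use polylogarithmic rather than constant sparsity. ShapeBatch revisits samples and solves linear systems, and we have not tested it experimentally. We do not know whether one query per sample suffices, or what the optimal exponent is for smooth losses with bounded weights.

# Supplementary material

Section A gives the pseudocode. Section B studies the local problem. Section C proves Theorems 1 and 2, and Section D proves Theorems 3 and 4.

## A Algorithms

If $(x,U)$ minimizes (2.1) at $u$, we call $(x,y,U)$, with $y=b_i+LV_i^{-1}(u-x)$, the *triple* of sample $i$ at $u$.

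**Algorithm 1 (ShapeBatch).** Set $K=\lceil\log_2(18s/\varepsilon)\rceil$, $w^0=0$ and $(c_i,b_i,V_i)=(0,0,I)$. For $k=1,\dots,K$:

1. Set $\delta=\delta_k=2^{-k}$, and define $\Psi$ and $H$ by (2.2) and (2.3).
2. Starting from $a=0$, apply Algorithm 2 repeatedly, $O(\log(s/\delta))$ times as specified in Lemma 5. Call the result $w^k$.
3. For each $i$ in parallel, let $(x_i,y_i,U_i)$ be the exact triple at $P_iw^k$. Compute a new state such that
$$\|b_i-y_i\|\le\delta,\qquad \tfrac12U_i\preceq V_i\preceq2U_i,\qquad \|c_i\|\le1,$$
$$\phi_i(c_i)-\langle b_i,c_i\rangle\le\min_{\|z\|\le1}\{\phi_i(z)-\langle b_i,z\rangle\}+\delta. \tag{A.1}$$

Return $\bar w=\sum_{k=0}^K\alpha_kw^k$, where $\alpha_k=4^k/\sum_{j=0}^K4^j$. We refer to all the conditions of step 3 as (A.1).

**Algorithm 2 (One epoch from anchor $a$).** Set
$$\theta=\sqrt{\mu/L},\qquad B=\lceil d_0/\theta\rceil,\qquad \pi_i=\frac{\operatorname{tr}(H^{-1}P_i^TV_i^{-1}P_i)}{nd_0}.$$
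The $\pi_i$ sum to one. Compute all $e_i'(P_ia)$, set $w=z=a$, and repeat $\lceil6/\theta\rceil$ times:

1. Set $u=\theta z+\theta a+(1-2\theta)w$.
2. Draw $B$ indices independently from $\pi$ and form
$$g=\Phi'(a)+\frac1B\sum_{i\text{ drawn}}\frac{P_i^T\big(e_i'(P_iu)-e_i'(P_ia)\big)}{n\pi_i}.$$
3. Set $z^+=\arg\min_{z'}\ \langle g,z'\rangle+r(z')+L\theta\|z'-z\|_H^2$. This is a linear system with matrix $H$.
4. Set $w^+=u+\theta(z^+-z)$, and replace $(w,z)$ by $(w^+,z^+)$.

The new anchor is the average of the points $w^+$.

## B Properties of the local problem

We drop the index $i$. The function $\phi$ is convex and $1$-Lipschitz on $\mathbb R^m$, with $m\le s$.

Since $\bar\phi(x,U)\ge\phi(x)$, the objective in (2.1) is coercive. It is strictly convex, so it has a unique minimizer. The optimality condition is
$$\big(y,\ \delta(U^{-1}-I)\big)\in\partial\bar\phi(x,U). \tag{B.1}$$
After minimizing over $U$, the function $e$ is a Moreau envelope plus a linear function. It is therefore convex and $L$-smooth for $\|\cdot\|_{V^{-1}}$, with $e'(u)=y$.

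By the symmetry of $\xi$, every scalar $t$ and vector $a$ satisfy
$$\mathbb E|t+\langle a,U\xi\rangle|\ge\mathbb E|\langle a,U\xi\rangle|=\|Ua\|_1/m\ge\|Ua\|/s. \tag{B.2}$$

**Lemma 1.** Let $(x,y,U)$ satisfy (B.1), and let $h(z)=\phi(z)-\bar\phi(x,U)+s\delta-\langle y,z-x\rangle$. For all $z$ and all $W\succeq0$,
$$\bar h(z,W)\ge\delta\big(\operatorname{tr}(U^{-1}W)-\operatorname{tr}W+\operatorname{tr}U\big). \tag{B.3}$$
Moreover $h\ge0$, $\bar h(x,U)=s\delta$, $\|y\|\le1$ and $\frac\delta3I\preceq U\preceq sI$.

*Proof.* Inequality (B.3) is the subgradient inequality for (B.1), together with $m\le s$. Taking $W=0$ gives $h\ge\delta\operatorname{tr}U\ge0$. So $\phi$ has an affine minorant of slope $y$, which forces $\|y\|\le1$. By definition $\bar h(x,U)=s\delta$, and hence $\operatorname{tr}U\le s$.

Finally, take $W=tvv^T$ with $\|v\|=1$. As $h$ is $2$-Lipschitz, $\bar h(z,W)\le h(z)+2t$. Letting $t\to\infty$ in (B.3) gives $v^TU^{-1}v\le1+2/\delta\le3/\delta$. ∎

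The next lemma is the central estimate. It shows that one matrix localizes both the optimal argument and the optimal slope.

**Lemma 2 (Localization).** Let $(x,y,U)$ satisfy (B.1), and let $(c,b,V)$ be a new state satisfying (A.1). Let $\|x^*\|\le1$ and $y^*\in\partial\phi(x^*)$. Define
$$h_*(z)=\phi(z)-\phi(x^*)-\langle y^*,z-x^*\rangle,\qquad\rho=\langle x-x^*,y-y^*\rangle+s\delta.$$
Then $0\le\bar h_*(x,U)\le\rho$, and
$$\delta\|c-x^*\|^2_{V^{-1}}+\frac1s\|b-y^*\|_V^2\le16\rho+32s\delta.$$

*Proof.* Expanding the definitions gives $\rho=h(x^*)+\bar h_*(x,U)$. Both terms are nonnegative, so each is at most $\rho$.

*The slope.* The function $h_*-h$ is affine with gradient $y-y^*$, and $|h_*-h|\le h_*+h$. Averaging over the points $x+U\xi$ and using (B.2), we get $\|U(y-y^*)\|\le s(\rho+s\delta)$. Since $\|y-y^*\|\le2$, it follows that $\|y-y^*\|_U^2\le2s(\rho+s\delta)$. By (A.1),
$$\frac1s\|b-y^*\|_V^2\le\frac4s\big(\|y-y^*\|_U^2+s\delta^2\big)\le8\rho+12s\delta.$$

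*The center.* Let $\Delta=c-x^*$, so that $\|\Delta\|\le2$. By (A.1),
$$h(c)\le h(x^*)+\delta+\langle b-y,\Delta\rangle\le\rho+3\delta.$$
Take $z=(c+x^*)/2$ and $W=\Delta\Delta^T/4$. The random point $z+W\xi$ lies on the segment $[x^*,c]$ and has mean $z$. By convexity,
$$\bar h(z,W)\le\tfrac12\big(h(c)+h(x^*)\big)\le\rho+\tfrac32\delta.$$
As $\operatorname{tr}W\le1$, (B.3) gives $\delta\|\Delta\|^2_{U^{-1}}\le4\rho+10\delta$. Hence $\delta\|\Delta\|^2_{V^{-1}}\le8\rho+20\delta$. Adding the two bounds proves the lemma. ∎

The points $x_i$ of different samples need not come from a common $w$. The following lemma bounds the cost of reconciling them.

**Lemma 3.** If $h_*$ is convex, nonnegative and $2$-Lipschitz, then for all $x$, $v$ and $U\succ0$,
$$h_*(x+v)\le2\bar h_*(x,U)+\frac s2\|v\|^2_{U^{-1}}.$$

*Proof.* Take $a\in\partial h_*(x+v)$ and set $A=h_*(x+v)+\langle a,U\xi-v\rangle$. Then $2h_*(x+U\xi)\ge2\max(A,0)=A+|A|$. By (B.2) and $\|a\|\le2$,
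$$2\bar h_*(x,U)\ge h_*(x+v)-\langle a,v\rangle+\frac1{2s}\|a\|_U^2.$$
Young's inequality concludes the proof. ∎

**Lemma 4.** In a phase with parameter $\delta$, the triple at any $u$ can be computed deterministically to accuracy $\eta\le1$ in $O(s^4\log(s/(\delta\eta)))$ rounds of at most $2s$ queries. A state satisfying (A.1) can be computed in $O(s^4\log(s/\delta))$ such rounds.

*Proof.* By Lemma 1 and (A.1), the current state satisfies
$$\|c\|\le1,\qquad\|b\|\le2,\qquad\tfrac\delta3I\preceq V\preceq2sI. \tag{B.4}$$
Thus $\|u-x\|=\|V(y-b)\|/L\le1$. The minimizer therefore lies in the explicit set $\{\|x-u\|\le1,\ \frac\delta3I\preceq U\preceq sI\}$. On this set the objective is $(\delta/s^2)$-strongly convex, and its Lipschitz constant is polynomial in $s/\delta$. One value and subgradient cost at most $2s$ parallel queries.

We use the ellipsoid method [21, Theorem 2.4]. On a convex body in $\mathbb R^j$ with outer-to-inner radius ratio $\kappa$, it minimizes a convex function of range $\Lambda$ to accuracy $\eta'$ in $O(j^2\log(\kappa\Lambda/\eta'))$ steps. Here $j\le2s^2$. Strong convexity converts accuracy in value into accuracy in $(x,y,U)$ with polynomial loss. The center $c$ is found by the same method on the unit ball. ∎

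## C Proof of convergence of ShapeBatch

### C.1 Convergence within a phase

**Lemma 5.** Suppose local gradients are computed to a sufficiently small accuracy $\eta$, polynomial in $\delta/s$. After $O(\log(s/\delta))$ epochs, the anchor satisfies $\mathbb E\|\Psi'(a)\|^2_{H^{-1}}\le\mu s\delta$, conditionally on the earlier phases.

*Proof.* For the norm $\|\cdot\|_H$, the function $\Phi$ is $L$-smooth, and $r$ is $\mu$-smooth and $\mu$-strongly convex. For any vectors $\gamma_i$,
$$\|\operatorname{avg}P_i^T\gamma_i\|^2_{H^{-1}}\le\operatorname{avg}\|\gamma_i\|^2_{V_i},\qquad \|P_i^T\gamma_i\|^2_{H^{-1}}\le nd_0\pi_i\|\gamma_i\|^2_{V_i}. \tag{C.1}$$
The first inequality is Cauchy–Schwarz. The second bounds an operator norm by a trace.

Let $g$ be the estimate formed from exact local gradients, and let $\hat g$ be the computed one. Then $\mathbb Eg=\Phi'(u)$. Set $D=\Phi(a)-\Phi(u)-\langle\Phi'(u),a-u\rangle$. By (C.1) and the smoothness of each $e_i$,
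$$\mathbb E\|g-\Phi'(u)\|^2_{H^{-1}}\le\frac{d_0}B\operatorname{avg}\|e_i'(P_iu)-e_i'(P_ia)\|_{V_i}^2\le2L\theta D. \tag{C.2}$$
Applying (C.1) to the mean and variance of $\hat g-g$, and using (B.4), gives $\mathbb E\|\hat g-g\|^2_{H^{-1}}\le10s\eta^2$.

Let $w^\circ$ minimize $\Psi$, and set $E=\|z-w^\circ\|_H^2-\|z^+-w^\circ\|_H^2$. The objective defining $z^+$ is $(2L\theta+\mu)$-strongly convex. Using its $\mu$ part to absorb $\hat g-g$, we get
$$\langle g,z^+-w^\circ\rangle+r(z^+)-r(w^\circ)\le L\theta\big(E-\|z^+-z\|_H^2\big)+\frac1{2\mu}\|\hat g-g\|^2_{H^{-1}}.$$
Smoothness and Young's inequality give
$$\Phi(w^+)\le\Phi(u)+\theta\langle g,z^+-z\rangle+L\theta^2\|z^+-z\|_H^2+\frac1{2L}\|g-\Phi'(u)\|^2_{H^{-1}}.$$
Add $\theta$ times the first inequality to the second and take expectations. With (C.2) and $L\theta^2=\mu$,
$$\mathbb E[\Phi(w^+)+\theta r(z^+)]\le\Phi(u)+\theta\langle\Phi'(u),w^\circ-z\rangle+\theta D+\theta r(w^\circ)+\mu\,\mathbb EE+\frac{5s\theta\eta^2}\mu.$$
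We have $u+\theta(w^\circ-z)=\theta w^\circ+\theta a+(1-2\theta)w$. So the first three terms on the right sum to at most $\theta\Phi(w^\circ)+\theta\Phi(a)+(1-2\theta)\Phi(w)$. Also $r(w^+)\le\theta r(z^+)+\theta r(a)+(1-2\theta)r(w)$. Writing $\Delta=\Psi-\Psi(w^\circ)$, we obtain
$$\mathbb E\Delta(w^+)\le(1-2\theta)\Delta(w)+\theta\Delta(a)+\mu\,\mathbb EE+5s\theta\eta^2/\mu.$$

Sum this over the $\tau\ge6/\theta$ steps of the epoch. The terms $E$ telescope, and $\mu\|a-w^\circ\|_H^2\le2\Delta(a)$. By convexity, the new anchor satisfies
$$\mathbb E\Delta(a^+)\le\frac{3+\tau\theta}{2\tau\theta}\Delta(a)+\frac{5s\eta^2}{2\mu}\le\frac34\Delta(a)+\frac{5s\eta^2}{2\mu}.$$
By (C.1) and (B.4), $\|\Psi'(0)\|^2_{H^{-1}}\le8s$, so $\Delta(0)\le4s/\mu$. Since $\|\Psi'(a)\|^2_{H^{-1}}\le4L\Delta(a)$, the lemma follows. ∎

### C.2 Proof of Theorem 1

Let $x_i^*=P_iw_*$. By optimality, there are $y_i^*\in\partial\phi_i(x_i^*)$ with $\operatorname{avg}P_i^Ty_i^*=0$. With $h_{*,i}$ as in Lemma 2,
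$$F(w)-F(w_*)=\operatorname{avg}h_{*,i}(P_iw). \tag{C.3}$$
A superscript $k$ denotes the exact triples and the new states at the end of phase $k$. Let $\rho_i^k$ be as in Lemma 2, let $v_i^k=P_iw^k-x_i^k$, and set
$$Z_k=\operatorname{avg}\Big[\delta_k\|c_i^k-x_i^*\|^2_{(V_i^k)^{-1}}+\frac1s\|b_i^k-y_i^*\|^2_{V_i^k}\Big].$$

**Induction over phases.** We prove that $\mathbb EZ_k\le64s\delta_k$ and, for $k\ge1$,
$$\mathbb E\operatorname{avg}\Big[\rho_i^k+64s\|v_i^k\|^2_{(V_i^{k-1})^{-1}}\Big]\le2s\delta_k. \tag{C.4}$$
With $\delta_0=1$ we have $Z_0\le2$. In phase $k$, write $(c_i,b_i,V_i)$ for the old state and omit the other superscripts. Then
$$\operatorname{avg}\langle x_i-x_i^*,y_i-y_i^*\rangle=\langle\Phi'(w),w-w_*\rangle-\operatorname{avg}\langle v_i,y_i-y_i^*\rangle.$$
For the first term, we use $\Phi'=\Psi'-r'$, the strong convexity of $r$, and $r\ge0$:
$$\langle\Phi'(w),w-w_*\rangle\le\langle\Psi'(w),w-w_*\rangle-\frac\mu2\|w-w_*\|_H^2+r(w_*)\le\frac{\|\Psi'(w)\|^2_{H^{-1}}}{2\mu}+r(w_*).$$
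For the second, $v_i=V_i(y_i-b_i)/L$ gives
$$-\langle v_i,y_i-y_i^*\rangle\le\frac1{2L}\|b_i-y_i^*\|_{V_i}^2-\frac L2\|v_i\|^2_{V_i^{-1}}.$$
Since $\mu=\delta_{k-1}/128$ and $L=128s$, these bounds combine to
$$\operatorname{avg}\Big[\rho_i+64s\|v_i\|^2_{V_i^{-1}}\Big]\le s\delta_k+\frac{Z_{k-1}}{256}+\frac{\|\Psi'(w)\|^2_{H^{-1}}}{2\mu}.$$
By the induction hypothesis and Lemma 5, each of the last two terms has expectation at most $s\delta_k/2$. This proves (C.4). Lemma 2 then gives $\mathbb EZ_k\le32s\delta_k+32s\delta_k$, which completes the induction.

**The output.** Set $x_i^0=0$, $U_i^0=I$ and $v_i^{K+1}=0$. Because $\alpha_{k+1}=4\alpha_k$,
$$P_i\bar w=\sum_{k=0}^K\alpha_k\big(x_i^k+4v_i^{k+1}\big).$$
This pairs each residual with the shape in which (C.4) controls it. By Lemma 3 and $V_i^k\preceq2U_i^k$,
$$h_{*,i}(x_i^k+4v_i^{k+1})\le2\bar h_{*,i}(x_i^k,U_i^k)+16s\|v_i^{k+1}\|^2_{(V_i^k)^{-1}}.$$
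The first term is at most $2\rho_i^k$ for $k\ge1$, and at most $8$ for $k=0$. By (C.4), the expected average of the right side is at most $9s\delta_k$. Convexity and (C.3) now give
$$\mathbb EF(\bar w)-F(w_*)\le9s\sum_k\alpha_k2^{-k}\le18s\,2^{-K}\le\varepsilon.$$

**The cost.** An epoch of phase $k$ has $O(\sqrt{s2^k})$ synchronizations and $O(n+d_0s2^k)$ local problems. Each phase has $O(\log(s/\varepsilon))$ epochs, and $2^K\le36s/\varepsilon$. Summing over $k$ and applying Lemma 4 proves the theorem. ∎

### C.3 Proof of Theorem 2

Write the samples as $f_i(w)=\phi_i(w_{S_i})$, and let $F_N$ be their average. Add to $\phi_i$ the distance to $[-1,1]^{S_i}$. The penalized average equals $F_N$ on the cube. At any other point, it is at least the value of $F_N$ at the point clipped to the cube. It therefore has a global minimizer in the cube.

The penalized terms are $2$-Lipschitz, and $\|w_{S_i}\|\le\sqrt s$ on the cube. After rescaling, we apply Theorem 1 with accuracy $\varepsilon/(2\sqrt s)$ and clip its output. This gives $\hat w$ with $\mathbb EF_N(\hat w)\le F_*+\varepsilon$.

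Here $d_0$ is the number of features that occur in the sample, so
$$\mathbb Ed_0\le\sum_k\min\{1,Np^{(k)}\}\le N\varepsilon_N\le N\varepsilon.$$
The expected number of queries is thus $\tilde O(N+\mathbb Ed_0/\varepsilon)=\tilde O(N)$.

Maurer's contraction inequality [22] states that, for $1$-Lipschitz $\phi_i$ and independent random signs $\sigma_i,\sigma_{ik}$,
$$\mathbb E\sup_w\sum_i\sigma_i\phi_i(w_{S_i})\le\sqrt2\,\mathbb E\sup_w\sum_i\sum_{k\in S_i}\sigma_{ik}w^{(k)}.$$
Combining it with symmetrization over the cube,
$$\mathbb E\sup_w(F-F_N)(w)\le\frac{2\sqrt2}N\sum_k\mathbb E\Big|\sum_{i:\,k\in S_i}\sigma_{ik}\Big|\le2\sqrt2\,\varepsilon_N.$$
Adding the optimization error proves the theorem. ∎

## D Proof of the lower bounds

This section has its own notation. The instance asks for a flow along a hidden route through about $T$ layers, and each round reveals at most one more layer. Flow that leaves the route scatters and rarely meets it again, so errors do not compound. The route occupies about a fraction $1/T$ of each layer. Breaking it at one layer therefore costs about $1/T^2$.

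### D.1 The instance

Let $J=T+2$, $m=q^6$ and $\Sigma=[m]\times[q]$, so that $s=2|\Sigma|+1$. Let
$$\ell=\lceil\log_q(2J)\rceil\ \text{ for Theorem 3},\qquad \ell=\lceil2\log_q(6sJ)\rceil\ \text{ for Theorem 4}.$$
In both cases $q^\ell\le q^{17}J^2$. Since $q\ge40$ and $QJ\le2^q$, this implies
$$\ell\le q,\qquad(Q+|\Sigma|^\ell)e^{-q^2}\le1/2. \tag{D.1}$$

**Secrets.** For $t=2-\ell,\dots,J+1$, let $A_t\subset\Sigma$ contain one uniformly random letter from each row $\{j\}\times[q]$. All choices are independent. Let $\chi_t\in\mathbb R^\Sigma$ be the indicator of $A_t$, and let $v_t=\chi_t-\frac1q\mathbf1$. A word over $\Sigma$ is *$r$-correct at time $t$* if its last $r$ letters lie in $A_{t-r+1},\dots,A_t$ respectively.

**Variables.** A *cell* is a pair $(t,\omega)\in[J]\times\Sigma^\ell$, and $t$ is its layer. It carries $s$ variables
$$w_{t,\omega}=(\alpha_{t,\omega},x_{t,\omega},x'_{t,\omega})\in\mathbb R\times\mathbb R^\Sigma\times\mathbb R^\Sigma.$$
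We call $\alpha_{t,\omega}$ its mass. A cell is $r$-correct if $\omega$ is $r$-correct at time $t$, and *active* if it is $\ell$-correct. Each layer has $m^\ell$ active cells. The planted point $w^\natural\in[-1,1]^d$ equals $(1,v_t,v_{t+1})$ on the active cells of layer $t$, and $0$ on all other cells.

**Sets.** Let $C=\{(\gamma,z,z'):\|(z,z')\|\le q\gamma\}$. Define closed convex sets
$$\mathcal K_{t,\omega}=\begin{cases}\{w^\natural_{1,\omega}\}&\text{if }t=1,\\ C+\mathbb R_+(1,v_t,v_{t+1})&\text{if }t\ge2\text{ and the cell is active},\\ C&\text{otherwise.}\end{cases}$$

**Equations.** For $t<J$ and $\nu\in\Sigma^{\ell-1}$, write $\bar\alpha=\sum_{\sigma\in\Sigma}\alpha_{t,\sigma\nu}$ and $\bar x'=\sum_{\sigma\in\Sigma}x'_{t,\sigma\nu}$. Attach to $(t,\nu)$ the $s$ scalar equations

- (a) $\sum_\sigma\alpha_{t+1,\nu\sigma}=\bar\alpha$;
- (b) $\sum_\sigma x_{t+1,\nu\sigma}=\bar x'$;
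- (c) $\alpha_{t+1,\nu\sigma}=\frac1m\big(\bar\alpha/q+\bar x'^{(\sigma)}\big)$ for each $\sigma\in\Sigma$.

Write the whole system as $Mw=0$. The matrix $M$ does not depend on the secrets. Its entries lie in $[-1,1]$, and it has at most $s$ nonzero entries per row and $s-1$ per column. Its $\ell_1$ and $\ell_2$ operator norms are therefore at most $s$.

The planted point satisfies $Mw^\natural=0$. Indeed, if $\nu$ is $(\ell-1)$-correct at time $t$, then $\bar\alpha=m$ and $\bar x'=mv_{t+1}$, and the three equations hold. Otherwise all their terms vanish.

**Losses.** The losses $f_i$ are the distances $\operatorname{dist}(w_{t,\omega},\mathcal K_{t,\omega})$ and the scaled residuals $|(Mw)_j|/\sqrt s$. They are convex, $1$-Lipschitz and $s$-sparse, and they vanish at $w^\natural$. Their number is $n\le4J(mq)^\ell$, and $1/n\le p^{(k)}\le s/n$ for every coordinate.

For any $w$, let $\tilde w$ be obtained by projecting each $w_{t,\omega}$ onto $\mathcal K_{t,\omega}$.

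### D.2 One layer per round

**Lemma 6.** With probability at least $1/2$, the output $w$ satisfies $\tilde w_{J,\omega}\in C$ for all $\omega$. This holds even if each query to a cell returns the projection onto its set.

*Proof.* Fix a point $b$, and write $b-\Pi_Cb=(\xi_0,\xi)$. This vector lies in the polar cone of $C$, so $\xi_0\le-q\|\xi\|$. Suppose that $\langle\xi,(v_t,v_{t+1})\rangle\le q\|\xi\|$. Then $(\xi_0,\xi)$ also lies in the polar of $C+\mathbb R_+(1,v_t,v_{t+1})$. It is orthogonal to $\Pi_Cb$, so $b$ has the same projection onto both cones.

The inner product is a sum of $2m$ independent centered terms, one for each row. The term of row $j$ lies in an interval of length at most $\sqrt2\|\xi_j\|$. By Hoeffding's inequality, the two projections differ with probability at most $e^{-q^2}$.

Now run the algorithm against a modified oracle that, in round $\tau$, uses $C$ for every cell in the layers $t>\tau$. The answers of round $\tau$ involve no secret after $A_{\tau+1}$. By induction, the queries of round $\tau$ are independent of $(A_t)_{t>\tau}$, and the output is independent of $(A_J,A_{J+1})$.

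Apply the bound above to each modified query and to the $|\Sigma|^\ell$ output cells of layer $J$. By (D.1), all the projections agree with probability at least $1/2$. On this event, the modified run and the true run coincide. ∎

### D.3 Errors do not compound

Let $\zeta=q/\sqrt m=q^{-2}$ and $\beta=1/q+\zeta$. For $0\le r\le\ell-1$, let $R_t(r)$ be the sum of the absolute residuals at $\tilde w$ of the equations attached to those $(t,\nu)$ with $\nu$ $r$-correct at time $t$. Let $R(r)=\sum_{t<J}R_t(r)$. In particular, $R(0)=\|M\tilde w\|_1$.

**Lemma 7.** Suppose that $\tilde w_{J,\omega}\in C$ for all $\omega$, and let $\mathcal A$ be the total mass of $\tilde w$. Then
$$m^\ell\le q^{-\ell}\mathcal A+2\sum_{r=0}^{\ell-1}\beta^{\ell-1-r}R(r). \tag{D.2}$$

*Proof.* Decompose each cell of $\tilde w$ as
$$\lambda(1,v_t,v_{t+1})+(\gamma,z,z'),\qquad\lambda\ge0,\quad(\gamma,z,z')\in C.$$
We take $\lambda=0$ on inactive cells and in layer $J$, and $\gamma=0$ in layer $1$. Let $\Lambda_t$ be the sum of $\lambda$ over layer $t$, and let $\Gamma_t(r)$ be the sum of $\gamma$ over its $r$-correct cells. Set
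$$D_t=\max(\Lambda_t-\Lambda_{t+1},0),\qquad D=\sum_{t<J}D_t,\qquad\Gamma(r)=\sum_{t\le J}\Gamma_t(r).$$
Then $D\ge\Lambda_1-\Lambda_J=m^\ell$. We will use that $\langle v_t,\chi_t\rangle/m=1-1/q$, and that $|\langle z,\chi_t\rangle|/m$ and $|\langle z',\chi_t\rangle|/m$ are at most $\zeta\gamma$ for every $t$.

*The part in $C$ scatters.* Sum (c) over the words $\nu$ that are $r$-correct at time $t$, and over $\sigma\in A_{t+1}$. The left side is the mass of the $(r+1)$-correct cells of layer $t+1$. Hence
$$\Lambda_{t+1}+\Gamma_{t+1}(r+1)\le\Lambda_t+\beta\Gamma_t(r)+R_t(r).$$
Summing over $t$ gives $\Gamma(r+1)\le\beta\Gamma(r)+D+R(r)$. Since $\Gamma(0)\le\mathcal A$ and $\beta\le1/2$, iterating yields
$$\Gamma(\ell-1)\le\beta^{\ell-1}\mathcal A+2D+\sum_{r=0}^{\ell-2}\beta^{\ell-2-r}R(r). \tag{D.3}$$

*The planted part decays slowly.* Consider the words $\nu$ that are $(\ell-1)$-correct at time $t$. The cells $(t,\sigma\nu)$ are exactly the $(\ell-1)$-correct cells of layer $t$. The cells $(t+1,\nu\sigma)$ include all active cells of layer $t+1$. Let $\Gamma'$ be the sum of $\gamma$ over all these cells $(t+1,\nu\sigma)$. Summing (a) gives
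$$\Gamma'\le\Lambda_t-\Lambda_{t+1}+\Gamma_t(\ell-1)+R_t(\ell-1).$$
Summing (b) and taking the inner product with $\chi_{t+1}/m$ gives
$$(1-1/q)(\Lambda_t-\Lambda_{t+1})\le\zeta\Gamma_t(\ell-1)+\zeta\Gamma'+R_t(\ell-1)/m.$$
Substituting the first bound into the second and using $1-\beta\ge1/2$, we obtain
$$D_t\le4\zeta\Gamma_t(\ell-1)+R_t(\ell-1).$$

Sum this over $t$ and insert (D.3). As $4\zeta\le\beta$ and $8\zeta\le1/2$,
$$D\le8\zeta\beta^{\ell-1}\mathcal A+2\sum_{r=0}^{\ell-1}\beta^{\ell-1-r}R(r).$$
Finally, $\ell\le q$ gives $8\zeta\beta^{\ell-1}\le8e\,q^{-\ell-1}\le q^{-\ell}$. ∎

### D.4 Proof of Theorems 3 and 4

We work on the event of Lemma 6. Averaging over the secrets then gives a fixed instance on which this event has probability at least $1/2$.

**Theorem 3.** Take $F=\operatorname{avg}f_i$, so that $F_*=0$. By (a), each layer of $\tilde w$ has mass at most $m^\ell+R(0)$. Since $q^\ell\ge2J$ and $R(r)\le R(0)$, (D.2) gives
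$$m^\ell\le\tfrac12\big(m^\ell+R(0)\big)+3R(0).$$
So $R(0)\ge m^\ell/7$. On the other hand,
$$R(0)\le\|Mw\|_1+s\|w-\tilde w\|_1\le s^{3/2}nF(w).$$
Using $n\le4J(mq)^\ell$ and $q^\ell\le2qJ$, we conclude that
$$F(w)\ge\frac1{56\,q\,s^{3/2}J^2}\ge\frac1{s^2J^2}.$$
The dimension is $d=sJq^{7\ell}\le64s^2J^8$. ∎

**Theorem 4.** Use the losses $\frac12f_i^2+\frac\mu2\|w_{\mathcal S(f_i)}\|^2$. They are convex and $2$-smooth. Their values and gradients are determined by $M$ and the projections, so Lemma 6 applies. Their average is
$$F(w)=\tfrac12\operatorname{avg}f_i(w)^2+\tfrac\mu2\|w\|^2_{\operatorname{Diag}(p)}.$$
Let $\epsilon_0=\mu s^2Jm^\ell/(2n)$. Since $\|w^\natural\|^2\le sJm^\ell$,
$$\tfrac\mu2\|w_*\|^2_{\operatorname{Diag}(p)}\le F_*\le F(w^\natural)\le\epsilon_0.$$
It therefore suffices to show that $F(w)\ge2\epsilon_0$.

Suppose not. Then $\|w\|^2\le2s^2Jm^\ell$ and $\sum_if_i(w)^2\le2\mu s^2Jm^\ell$. Hence
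$$\|\tilde w\|\le3s\sqrt{Jm^\ell},\qquad\|M\tilde w\|\le3s^2\sqrt{\mu Jm^\ell}.$$
There are $J(mq)^\ell$ cells. By Cauchy–Schwarz and the choice of $\ell$,
$$q^{-\ell}\mathcal A\le3sJq^{-\ell/2}m^\ell\le m^\ell/2.$$
The sum $R(r)$ involves at most $sJm^{\ell-1}q^{\ell-1-r}$ equations. By Cauchy–Schwarz and $\mu=s^{-5}J^{-2}$,
$$R(r)\le3m^{\ell-1/2}q^{(\ell-1-r)/2}.$$
As $\beta\sqrt q\le1/2$, the right side of (D.2) is at most $m^\ell\big(\frac12+12/\sqrt m\big)<m^\ell$. This contradicts Lemma 7. ∎
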